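# Simultaneous Optimization for Spatially Correlated Sources: One Aggregation Tree in Doubling and Minor-Free Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to gather data from $k$ sources at one sink when the traffic on a link depends on *which* sources use it, and this dependence is unknown. We construct one tree in the shortest path metric of the network. If the network has bounded doubling dimension or excludes a fixed minor, then for every ball and every non-decreasing concave cost $f$ with $f(0)=0$, the tree serves the sources in the ball at $O(1)$ times the optimum cost of serving the ball of twice the radius.

For arbitrarily placed sensors in $\mathbb R^D$ with Euclidean link costs, we deduce that the tree is a constant factor approximation *simultaneously* for all stationary mixtures of such local costs. The same holds when a link pays for the information that its noisy readings carry about an isotropic Gaussian field, at every noise level and for every non-increasing spectral density satisfying a doubling condition. The factor depends only on $D$ and the doubling constant. For correlations of eccentricity $\kappa$ it grows by $O(1+\log\kappa)$, which is tight in the plane. We also show that the guarantee for balls cannot hold in general graphs.

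## 1 Introduction

Suppose that sensors scattered over a region must report to a sink, and that readings can be compressed together wherever their routes meet. Goel and Estrin [9] modeled this by letting any $j$ sources generate $f(j)$ units of traffic, for an unknown concave $f$. They found one tree that is within a logarithmic factor of optimal for every $f$, and argued that a designer therefore need not estimate $f$.

Their model makes the sources interchangeable. In a physical field, however, two adjacent sensors report nearly the same thing, while two distant ones do not. The second item in their list of open directions asks for useful models, and for algorithms, when aggregation depends on the identity of the sources.

We answer this question for correlation that is governed by distance. In low-dimensional networks, the sensor positions alone determine a tree that is within a constant factor of optimal for a large class of such correlations.

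### Problem Definition:

We are given a connected graph $G$ with positive edge costs $c(e)$ and shortest path metric $d$, a set $S$ of $k$ sources, and a sink $t\notin S$. An *aggregation function* is a monotone, subadditive function $g:2^S\to\mathbb R_{\ge0}$ with $g(\emptyset)=0$. A *routing* $R$ gives each source a simple path to $t$. Its cost is
$$C_R(g)=\sum_e c(e)\,g(S_e),$$
where $S_e$ is the set of sources using $e$. Let $C^*(g)$ be the minimum over all routings, whether or not they form trees.

As in [9], our algorithm works in the metric completion of $G$. It outputs a spanning tree $T$ of $S\cup\{t\}$, rooted at $t$. An edge $(u,v)$ contributes to $C_T(g)$ the amount $d(u,v)$ times the value of $g$ on the sources below it. Replacing tree edges by shortest paths and removing loops gives a routing in $G$ that is no more expensive for any $g$.

Following [9], a function $f:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is *canonical* if it is concave and non-decreasing with $f(0)=0$. For $U\subseteq S$, put
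$$f_U(X)=f(|X\cap U|),\qquad U^\delta=\{v\in S: d(v,U)\le\delta\}.$$
Thus $f_U$ describes an event that only $U$ observes. The model of [9] is the case $U=S$.

The instance is *$(\sigma,\tau)$-sparse*, for $\sigma,\tau\ge1$, if for every $r>0$ there is a partition of $S$ into parts of diameter at most $\sigma r$ such that each subset of $S$ of diameter at most $r$ meets at most $\tau$ parts. Such partitions can be found in (expected) polynomial time with $\sigma=O(1)$ and

- $\tau=2^{O(D)}$ in $\mathbb R^D$, or in doubling dimension $D$ [13];
- $\tau=O(1)$ in planar graphs [4];
- $\tau=O(h^4)$ in $K_h$-minor-free graphs, by [5, Theorem 5] and [8, Lemma 5].

An instance is *Euclidean* if $G$ is the complete graph, with Euclidean costs, on a finite subset of $\mathbb R^D$. This subset may contain any number of relay points.

### Related Work:

For interchangeable sources, Goel and Post [10] improved the guarantee of [9] to a constant in all graphs. Their guarantee covers only $U=S$.

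For a known submodular $g$, Hayrapetyan, Swamy, and Tardos [12] obtain a logarithmic approximation. Universal and oblivious constructions handle all sets $U$ at once, but also lose at least logarithmic factors in their guarantees [11, 13, 18]. For universal Steiner trees, Jia et al. [13] give $O(\log k)$ in doubling metrics and a lower bound of $\Omega(\log k/\log\log k)$ in the plane.

Pattem, Krishnamachari, and Govindan [16] gave evidence that a fixed routing can work over a wide range of spatial correlations. The closest theorem to ours is due to Enachescu, Goel, Govindan, and Motwani [6]. For sensors on a grid and a one-parameter family of correlations, they give a random tree whose expected cost is within a constant of optimal for each parameter value. We know of no earlier constant guarantee for arbitrary placements.

### Our Results:

Section 2 gives a deterministic polynomial time algorithm that builds a tree $T$ from the partitions of a $(\sigma,\tau)$-sparse instance. Our main result, proved in section 3, is that for **every** nonempty $U\subseteq S$, **every** $\delta>0$, and **every** canonical $f$,
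$$C_T(f_U)\le O(\sigma^2\tau^4)\,C^*(f_{U^\delta})+O(\sigma^2\tau^2)\log\!\Big(2+\frac{\operatorname{diam}U}{\delta}\Big)\,C^*(f_U).$$
The number of sources does not appear.

Section 4 turns this into ordinary approximation guarantees. In Euclidean instances of fixed dimension, $T$ is an $O(1+\log\kappa)$ approximation for every stationary mixture of events whose footprints are symmetric convex bodies of eccentricity at most $\kappa$. It is also an $O(1)$ approximation for a class of isotropic Gaussian fields that includes every sum of Matérn fields of bounded smoothness, whatever their ranges, variances, and noise level. In doubling and minor-free graphs it is an $O(1)$ approximation for arbitrarily located events whose radii have doubling densities.

One tree meets all the guarantees that apply to an instance, as in problem **Det** of [9]. Section 5 shows that the term $\log\kappa$ is necessary in the plane, and that some restriction on the graph is necessary.

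Several ingredients are borrowed. The hierarchy is that of [13], and the reduction to atomic functions is from [9]. Greedy selection by radii is familiar from facility location [15], and moat arguments from [1]. Giving each cluster a budget proportional to its scale resembles [3], and the resulting decomposition resembles stopping time constructions for rectifiable sets [14]. The main new step is to show that the clusters which exhaust their budgets can be charged to the optimum with no loss in the number of scales.

## 2 The Budgeted Trunk Algorithm

Set
$$a=8\sigma+1,\qquad b=4(a+4),\qquad \beta=ab\tau,\qquad r_i=r_0b^i,$$
where $7r_0$ is the smallest distance between two members of $S\cup\{t\}$. We regard each edge $e$ as a segment of length $c(e)$, so a *point* may lie inside an edge. Balls $B(x,r)$ are closed.

**Lemma 2.1** *There are partitions $\mathcal P_0,\mathcal P_1,\dots$ of $S$, each refining the next, with $\mathcal P_0$ consisting of singletons, such that:*

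1. *every member of $\mathcal P_i$ has diameter at most $ar_i$;*
2. *every point is within distance $3r_i$ of at most $\tau$ members of $\mathcal P_i$.*

**Proof:** Both claims hold for $i=0$. Given $\mathcal P_{i-1}$, choose a representative in each member. Merge the members whose representatives share a part of the sparse partition for $r=8r_i$. The new diameters are at most $8\sigma r_i+2ar_{i-1}\le ar_i$. A new member within $3r_i$ of a point has a representative within $4r_i$ of that point. These representatives form a set of diameter at most $8r_i$, so they meet at most $\tau$ parts. ■

A member $Q$ of $\mathcal P_i$ is a *cluster* of *level* $i$, and we write $r_Q=r_i$. Equal sets at different levels are different clusters. We say that $Q$ is *below* $P$ if $Q\subseteq P$ and $r_Q\le r_P$.

Let $\rho_j(v)$ be the smallest radius at which the ball around $v$ contains at least $j$ sources. So $\rho_1(v)=0$ for a source $v$, and $\rho_j(v)=\infty$ for $j>k$. Let $\operatorname{mst}(Y)$ be the cost of a minimum spanning tree of $Y$ under $d$.

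The algorithm marks some clusters as *active* and processes each active cluster $P$ in two steps.

1. *The Trunk Step:* For each $j\le k+1$, build a set $Y_j$ as follows. Scan the sources $v\in P$ with $32\rho_j(v)\le r_P$ in non-decreasing order of $\rho_j$. Keep $v$ if it is farther than $32\rho_j(v)$ from every source kept so far. Note that $Y_1=P$ and $Y_{k+1}=\emptyset$.

   If $\operatorname{mst}(Y_j)\le\beta r_P$ for all $j$, the *trunk* of $P$ is $X_P=P$. Otherwise let $j_P$ be the largest $j$ with $\operatorname{mst}(Y_j)>\beta r_P$. Let $Y_P$ be the shortest initial segment of $Y_{j_P}$ with $\operatorname{mst}(Y_P)>\beta r_P$. The trunk is then $X_P=Y_P\cup Y_{j_P+1}$.

2. *The Splitting Step:* The *children* of $P$ are the maximal clusters $Q$ below $P$ with $d(Q,X_P)>r_Q$. Mark them active.

To start, apply the splitting step to a *root* that lies above every cluster and has trunk $\{t\}$. The root does not count as an active cluster.

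The children of $P$ partition $P\setminus X_P$, so each source belongs to exactly one trunk. For each active $Q$ with parent $P$, the algorithm outputs a minimum spanning tree of $X_Q$ and a shortest edge from $X_Q$ to $X_P$. These edges form $T$.

Trunks are nonempty, so there are at most $k$ active clusters. Levels with $r_i\ge\max_v d(v,t)$ contain none of them. The running time is therefore polynomial.

## 3 Analysis

Section 3.1 bounds the cost of a single level. Section 3.2, the heart of the proof, bounds all small levels together. Section 3.3 combines the two.

### 3.1 Preliminaries

Let $P$ be an active cluster or the root. Say that $P$ *owns* a cluster $Q$ below it if $d(Q,X_P)\le r_Q$. We will use three facts.

- If $P$ owns $Q$, it owns every cluster between $Q$ and $P$.
- $P$ owns every cluster that is strictly above one of its children and below $P$.
- Each cluster has at most one owner, because $P$ owns nothing below its children.

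If $Q$ is a child of $P$, then $P$ owns the cluster one level above $Q$. Hence
$$r_Q<d(x,X_P)\le(a+1)b\,r_Q\qquad\text{for all }x\in Q.\tag{1}$$
Every active $Q$ is below a child of the root, so
$$d(Q,t)>r_Q.\tag{2}$$

**Lemma 3.1** *For every aggregation function $g$, $\;C_T(g)\le O(\sigma^2\tau)\sum_{Q\text{ active}}r_Q\,g(Q)$.*

**Proof:** When $Y_Q$ is defined, its minimality gives $\operatorname{mst}(Y_Q)\le(\beta+a)r_Q$. So in all cases $\operatorname{mst}(X_Q)\le(2\beta+2a)r_Q$. By (1), the edge to the parent's trunk costs at most $(a+1)br_Q$. Only sources of $Q$ use these edges. ■

We will often *integrate over distance*. By this we mean the following inequality, in which $h$ is the distance to a fixed set, $w\ge0$, and $dy$ is length:
$$\int\sum_{y:\,h(y)=\theta}w(y)\,d\theta\le\int w(y)\,dy.$$

**Lemma 3.2** *Let $g$ be an aggregation function. Then $C^*(g)\ge d(X,t)\,g(X)$ for every nonempty $X\subseteq S$. Also, for each level $i$,*
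$$\sum_{Q\text{ active of level }i}r_i\,g(Q)\le\tau\,C^*(g).$$

**Proof:** Fix an optimum routing and let $r\le d(X,t)$. For $0<\theta<r$, every path from $X$ passes through a point at distance $\theta$ from $X$. By subadditivity, for almost every $\theta$ the traffic at these points sums to at least $g(X)$. Integrating over distance, the routing spends at least $r\,g(X)$ within distance $r$ of $X$. This gives the first claim. For the second, take $X=Q$ and $r=r_i$, as (2) permits, and apply lemma 2.1. ■

### 3.2 Small clusters

Fix a level $\ell$ and a family $\mathcal Q$ of clusters of level $\ell$. Let $W\subseteq S$ contain every source within $r_\ell$ of a member of $\mathcal Q$. Let $\mathcal A$ be the set of active clusters below members of $\mathcal Q$. We will compare $\sum_{Q\in\mathcal A}r_Qf(|Q|)$ with $C^*(f_W)$.

We first treat the atomic function $f(x)=\min\{x,M\}$, for an integer $M\ge1$. Let $F$ be a connected subgraph of $G$ containing $t$ that minimizes
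$$\operatorname{cost}(F)=M|F|+\sum_{v\in W}d(v,F),$$
where $|F|$ is total length. By concavity, some optimum routing of $W$ is a tree [9]. Taking its edges of load at least $M$ shows that $\operatorname{cost}(F)\le C^*(f_W)$. Write $\rho=\rho_{2M}$.

**Lemma 3.3** *If $x$ belongs to a member of $\mathcal Q$ and $\rho(x)\le r_\ell$, then $d(x,F)\le4\rho(x)$.*

**Proof:** At least $2M$ sources of $W$ lie within $\rho(x)$ of $x$. Adding a shortest path from $x$ to $F$ costs $M\,d(x,F)$ and saves each of them at least $d(x,F)-2\rho(x)$. The claim follows from the optimality of $F$. ■

Call $Q\in\mathcal A$ *heavy* if it contains a source $x_Q$ with $32\rho(x_Q)\le r_Q$, and *light* otherwise.

**Lemma 3.4** $\sum_{Q\text{ light}}r_Q|Q|\le256\operatorname{cost}(F)$.

**Proof:** For a source $v$ in some light cluster, let $64q(v)$ be the largest $r_Q$ among the light clusters containing it. Scales grow geometrically, so the sum is at most $128\sum_vq(v)$. Since $F$ is connected and contains $t$, (2) gives
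$$q(v)\le d(v,F)+|F\cap B(v,q(v))|.$$
Consider the balls $B(v,q(v))$ containing a given point, and let $v$ have the largest radius among them. All their centers lie within $2q(v)<\rho(v)$ of $v$, so there are fewer than $2M$ of them. Thus
$$\sum_vq(v)\le\sum_{v\in W}d(v,F)+2M|F|\le2\operatorname{cost}(F).\qquad ■$$

For a heavy cluster $Q$, put $B_Q=B(x_Q,r_Q/2)$. By lemma 3.3 and (2),
$$F\text{ has a point at every distance }\theta\in[r_Q/8,\,r_Q]\text{ from }x_Q.\tag{3}$$

**Lemma 3.5** *A point lies in $B_Q$ for at most $2\tau$ heavy children $Q$ of any one parent. The heavy clusters whose parents are not in $\mathcal A$ satisfy $\sum r_Q\le6\tau^2|F|$.*

**Proof:** Let $Q$ be a heavy child of $P$ and let $y\in B_Q$. By (1),
$$r_Q/2<d(y,X_P)\le\big((a+1)b+\tfrac12\big)r_Q.$$
Since $2(a+1)b+1<b^2$, there are at most two possible levels for $Q$. Lemma 2.1 gives the first claim.

If $P\notin\mathcal A$, then $P$ lies above level $\ell$ and owns the cluster of level $\ell+1$ containing $Q$. That cluster is within $r_{\ell+1}$ of $y$. So each $y$ allows at most $\tau$ such parents, and lies in at most $2\tau^2$ such balls. By (3), each ball contains length at least $3r_Q/8$ of $F$. ■

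It remains to handle the heavy children of members of $\mathcal A$. Let $\mathcal E$ be the set of clusters in $\mathcal A$ that have a heavy child. The next lemma says that such a cluster has spent its budget close to $F$.

**Lemma 3.6** *If $P\in\mathcal E$, then $Y_P$ is defined, and every $y\in Y_P$ satisfies*
$$d(y,F)\le\tfrac18\min\{r_P,\;d(y,Y_P\setminus\{y\})\}.$$

**Proof:** Let $Q$ be a heavy child of $P$. Then $X_P\ne P$, so $j_P$ and $Y_P$ are defined. Suppose that $j_P+1\le2M$. Then $32\rho_{j_P+1}(x_Q)\le r_Q$, so $x_Q$ was scanned for $Y_{j_P+1}$ and lies within $r_Q$ of that set. This contradicts (1).

Hence $j_P\ge2M$, and lemma 3.3 gives $d(y,F)\le4\rho_{j_P}(y)$. By the scanning rule, $32\rho_{j_P}(y)$ is at most $r_P$ and at most the distance from $y$ to any other kept source. ■

We want to charge each $P\in\mathcal E$ to the part of $F$ near it, but clusters at many levels may charge the same part. We separate them by coloring.

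Let $Z,P\in\mathcal E$, where $Z$ has level $i$ and $P$ has a higher level. They *conflict* if $P$ owns a cluster of level $i+1$ within distance $r_{i+1}$ of $Z$. Any fixed source of $Z$ is within $2r_{i+1}$ of all such clusters. So $Z$ conflicts with at most $\tau$ higher clusters, and we can color $\mathcal E$ from the top down with at most $\tau+1$ colors so that conflicting clusters differ. If $Z$ and $P$ as above have the same color, then
$$\text{every cluster of level at most }i+1\text{ owned by }P\text{ is farther than }r_{i+1}\text{ from }Z.\tag{4}$$

Let $N_1(Z)$ and $N_2(Z)$ be the sets of points within $r_Z$ and $2r_Z$ of $Z$. Define the *price* of $Z$ as
$$w(Z)=(a+4)r_Z=br_Z/4.$$
It bounds the diameter of $N_2(Z)$. Given a family $\mathcal Z\subseteq\mathcal E$, let $F_{\mathcal Z}=F\setminus\bigcup_{Z\in\mathcal Z}N_2(Z)$ be the uncovered part of $F$, and set
$$\operatorname{cov}(P)=|F_{\mathcal Z}\cap N_1(P)|+\sum_{Z\in\mathcal Z:\;N_2(Z)\cap N_1(P)\ne\emptyset}w(Z).$$

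**Lemma 3.7** *Let $P\in\mathcal E$, and let $\mathcal Z$ consist of clusters with the same color as $P$ and lower level. Then*
$$\operatorname{cov}(P)\ge2\tau\,w(P)\qquad\text{and}\qquad\sum_{Q\text{ heavy child of }P}r_Q\le16\tau\operatorname{cov}(P).$$

**Proof:** Write $Y=Y_P$. For $\theta>0$, join two members of $Y$ if their distance is at most $4\theta$, and let $n(\theta)$ be the number of components. By Kruskal's algorithm, $\operatorname{mst}(Y)=4\int_0^\infty(n(\theta)-1)\,d\theta$. The function $n$ is non-increasing and equals $1$ from $ar_P/4$ onward. Therefore
$$\int_0^{r_P}n(\theta)\,d\theta\ge\operatorname{mst}(Y)/a>\beta r_P/a=4\tau\,w(P).$$

Let $n'(\theta)$ count the components within distance $\theta$ of $F$. By lemma 3.6, it counts every component with two or more members. Within $(0,r_P)$, the singleton $\{y\}$ is a component exactly when
$$\theta<\theta_y:=\min\{r_P,\;d(y,Y\setminus\{y\})/4\}.$$
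By lemma 3.6 it is counted once $\theta\ge\theta_y/2$. Thus $\int_0^{r_P}n'(\theta)\,d\theta\ge2\tau\,w(P)$.

Fix $\theta<r_P$. Since $F$ is connected and contains $t$, it has a point at distance exactly $\theta$ from each counted component. These $n'(\theta)$ points lie in $N_1(P)$, are at distance exactly $\theta$ from $Y$, and are more than $2\theta$ apart.

Now let $Z\in\mathcal Z$. Since $P$ owns the singletons of $Y$, (4) gives $d(Y,N_2(Z))\ge(b-2)r_Z\ge w(Z)$. So if $N_2(Z)$ contains one of our points, its diameter is at most $\theta$, and it contains no other. Moreover, it contains one only for $\theta$ in an interval of length at most $w(Z)$. Integrating over distance gives $\int_0^{r_P}n'(\theta)\,d\theta\le\operatorname{cov}(P)$. This proves the first inequality.

For the second, let $Q$ be a heavy child, and suppose that $N_2(Z)$ meets $B(x_Q,r_Q/4)$. If $r_Z\ge r_Q$, the cluster one level above $Q$ violates (4). So $r_Z<r_Q$, which implies $w(Z)\le r_Q/4$ and $N_2(Z)\subseteq B_Q$. Integrating (3) over $\theta\in[r_Q/8,r_Q/4]$ gives
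$$r_Q/8\le|F_{\mathcal Z}\cap B_Q|+\sum_{Z\in\mathcal Z:\;N_2(Z)\subseteq B_Q}w(Z).$$
The balls $B_Q$ lie in $N_1(P)$, and by lemma 3.5 they overlap at most $2\tau$ times. Summing over $Q$ finishes the proof. ■

**Lemma 3.8** $\sum_{Q\text{ heavy}}r_Q=O(\tau^3)\,|F|$.

**Proof:** Fix a color. We maintain a family $\mathcal Z$, initially empty, and the potential
$$\Psi=|F_{\mathcal Z}|+\sum_{Z\in\mathcal Z}w(Z).$$
Go through the levels in increasing order. At level $i$, let $\mathcal E_i$ be the clusters of this level and color, and evaluate $\operatorname{cov}(P)$ for each $P\in\mathcal E_i$ using the current $\mathcal Z$. Delete every $Z$ for which $N_2(Z)$ meets some $N_1(P)$ with $P\in\mathcal E_i$. Then insert $\mathcal E_i$.

A deleted set $N_2(Z)$ has diameter at most $r_i/4$, so it lies in $N_2(P)$ whenever it meets $N_1(P)$. Hence no point becomes uncovered. By lemma 2.1, each newly covered point and each deleted cluster contributes to at most $\tau$ of the quantities $\operatorname{cov}(P)$. So $\Psi$ falls by at least
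$$\sum_{P\in\mathcal E_i}\Big(\frac{\operatorname{cov}(P)}{\tau}-w(P)\Big)\ge\sum_{P\in\mathcal E_i}\frac{\operatorname{cov}(P)}{2\tau}\qquad\text{[by lemma 3.7].}$$

The potential starts at $|F|$ and stays non-negative, so $\sum_P\operatorname{cov}(P)\le2\tau|F|$ over the whole color class. By lemma 3.7, the heavy children of this class satisfy $\sum r_Q\le32\tau^2|F|$. Sum over the colors and add the bound of lemma 3.5. ■

**Lemma 3.9** *For every canonical $f$, $\;\sum_{Q\in\mathcal A}r_Qf(|Q|)\le O(\tau^3)\,C^*(f_W)$.*

**Proof:** For $f(x)=\min\{x,M\}$, bound $f(|Q|)$ by $|Q|$ on light clusters and by $M$ on heavy ones, and apply lemmas 3.4 and 3.8. On $\{0,\dots,k\}$, every canonical $f$ is a non-negative combination of these functions. The left side is linear in $f$. The optimum is a minimum of linear functions of $f$, so it is at least the corresponding combination of optima. ■

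### 3.3 The local guarantee

**Theorem 3.10** *In a $(\sigma,\tau)$-sparse instance, for every nonempty $U\subseteq S$, every $\delta>0$, and every canonical $f$,*
$$C_T(f_U)\le O(\sigma^2\tau^4)\,C^*(f_{U^\delta})+O(\sigma^2\tau^2)\log\!\Big(2+\frac{\operatorname{diam}U}{\delta}\Big)\,C^*(f_U).$$

**Proof:** By lemma 3.1, it suffices to bound $\sum r_Qf(|Q\cap U|)$ over the active clusters meeting $U$. There are three cases.

1. *Clusters with $(a+1)r_Q\le\delta$.* Let $\ell$ be the highest level satisfying this inequality, and let $\mathcal Q$ be the clusters of level $\ell$ that meet $U$. Lemma 3.9 applies with $W=U^\delta$ and gives $O(\tau^3)\,C^*(f_{U^\delta})$.

2. *Clusters with $r_Q\ge2\operatorname{diam}U$.* By lemma 2.1, at most $\tau$ per level meet $U$. By (2), each has $r_Q<2d(U,t)$. They contribute at most $4\tau\,d(U,t)f(|U|)$, which is at most $4\tau\,C^*(f_U)$ by lemma 3.2.

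3. *All other clusters.* These occupy $O(\log(2+\operatorname{diam}U/\delta))$ levels. By lemma 3.2, each level contributes at most $\tau\,C^*(f_U)$. ■

## 4 Spatial Correlation

We now add up events. We will use that $C_T(g)$ is linear in $g$, that $C^*$ is monotone in $g$, and that $\int C^*(g_\omega)\,d\mu\le C^*(\int g_\omega\,d\mu)$. All mixtures below are assumed measurable and finite.

In a Euclidean instance, a *stationary mixture* is a function
$$g(X)=\int\!\!\int_{\mathbb R^D}f_\omega\big(|X\cap(z+K_\omega)|\big)\,dz\,d\mu(\omega).$$
Here $\mu$ is any measure on event types, each $f_\omega$ is canonical, and each footprint $K_\omega$ is an origin-symmetric convex body. The mixture has *eccentricity at most $\kappa$* if the circumradius of each footprint is at most $\kappa$ times its inradius. The area sensed by $X$, when each sensor sees a disc of a given radius, is an example with $\kappa=1$.

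**Theorem 4.1** *In a Euclidean instance, $C_T(g)\le O_D(1+\log\kappa)\,C^*(g)$ for every $\kappa$ and every stationary mixture $g$ of eccentricity at most $\kappa$.*

**Proof:** Apply theorem 3.10 to $U=S\cap(z+K_\omega)$, with $\delta$ the inradius of $K_\omega$. Then $\operatorname{diam}U\le2\kappa\delta$ and $U^\delta\subseteq z+2K_\omega$. Integrating gives
$$C_T(g)\le O_D(1)\,C^*(g^+)+O_D(1+\log\kappa)\,C^*(g),$$
where $g^+$ is the mixture with footprints $2K_\omega$. By a volume argument, $5^D$ translates of $K_\omega$ cover $2K_\omega$. Subadditivity and translation invariance then give $g^+\le5^Dg$. ■

Stationarity is unnecessary if the reach of an event has no sharp cutoff.

**Theorem 4.2** *In a $(\sigma,\tau)$-sparse instance, let*
$$g(X)=\int\!\!\int_0^\infty f_\omega\big(|X\cap B(z_\omega,r)|\big)\,p_\omega(r)\,dr\,d\mu(\omega).$$
*Here the points $z_\omega$ are arbitrary, each $f_\omega$ is canonical, and $0\le p_\omega(r)\le\lambda p_\omega(2r)$ for all $r$, with $\lambda\ge1$. Then $C_T(g)\le O(\lambda\sigma^2\tau^4)\,C^*(g)$.*

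**Proof:** Apply theorem 3.10 to each ball with $\delta=r$, and integrate. Doubling all radii replaces $p_\omega(r)$ by $p_\omega(r/2)/2$, which is at most $\lambda p_\omega(r)$. ■

Next we consider a model that is not defined through events. Let $\zeta$ be a centered Gaussian field on $\mathbb R^D$ with finite variance and covariance
$$\mathbf E[\zeta(x)\zeta(y)]=\int e^{i\langle\xi,x-y\rangle}s(|\xi|)\,d\xi.$$
Call $\zeta$ *$\lambda$-regular* if $s$ is positive and non-increasing, and $s(u)\le\lambda s(2u)$ for all $u>0$. A Matérn field of smoothness $\nu$ and range $L$ has $s(u)\propto(L^{-2}+u^2)^{-\nu-D/2}$, and the exponential covariance is the case $\nu=1/2$ [17]. So every sum of independent Matérn fields of smoothness at most $\nu$ is $2^{2\nu+D}$-regular.

Each source $v$ reads $\zeta(v)$ plus independent Gaussian noise of variance $\eta^2>0$. We charge a link for the mutual information between the field and the readings it carries:
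$$g(X)=\tfrac12\log\det(I+\eta^{-2}\Sigma),\qquad \Sigma=\big(\mathbf E[\zeta(u)\zeta(v)]\big)_{u,v\in X}.$$
This *information function* is monotone and submodular. The following estimate is proved in appendix A.

**Lemma 4.3** *The information function of a $\lambda$-regular field is bounded above and below by multiples of a stationary mixture whose footprints are balls. The multiples depend only on $D$ and $\lambda$.*

**Theorem 4.4** *In a Euclidean instance, $C_T(g)\le O_{D,\lambda}(1)\,C^*(g)$ for the information function $g$ of every $\lambda$-regular field $\zeta$, at every noise level. For the field $x\mapsto\zeta(Ax)$, where $A$ has condition number $\kappa$, the factor is $O_{D,\lambda}(1+\log\kappa)$.*

**Proof:** Combine lemma 4.3 with theorem 4.1. For the second claim, apply the lemma to the set $AX$. The balls pull back to ellipsoids of eccentricity $\kappa$. ■

## 5 Lower Bounds

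**Theorem 5.1** *For every sufficiently large $\kappa$, there is a Euclidean instance in the plane on which every routing has ratio $\Omega(\log\kappa)$ for some stationary mixture of eccentricity at most $\kappa$. The same is true for information functions of fields $\zeta(Ax)$, with $\zeta$ of exponential covariance and $A$ of condition number at most $\kappa$.*

**Proof:** Let $N$ be even, $S=\{1,\dots,N\}^2$, and $t=(0,0)$. Let $g_1(X)$ and $g_2(X)$ count the rows and the columns that meet $X$. Collecting each row separately shows that $C^*(g_1)\le2N^2$, and the same holds for $g_2$.

Fix a routing $R$ and $0<\theta<N/2$. Consider the $N^2/4$ sources with both coordinates above $N/2$. The path of such a source $v$ meets the boundary of the square of half-side $\theta$ centered at $v$. Choose a meeting point. Assign it to the row of $v$ if it lies on a horizontal side, and to the column of $v$ otherwise. The point is at distance $\theta$ from the line it is assigned to. At most $2\theta+1$ sources produce the same pair of point and line.

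Now $C_R(g_1)+C_R(g_2)$ is the sum, over rows and columns, of the total cost of the edges their sources use. Integrating over distance gives
$$C_R(g_1)+C_R(g_2)\ge\frac{N^2}{4}\int_0^{N/2}\frac{d\theta}{2\theta+1}=\frac{N^2}{8}\ln(N+1).$$
So one of the two ratios is $\Omega(\log N)$. By symmetry, it remains to realize $g_1$ in each class, up to scaling and constant factors.

The footprint $[-N,N]\times[-\frac14,\frac14]$ with $f(x)=\min\{x,1\}$ gives a function between $Ng_1$ and $\frac32Ng_1$. Its eccentricity is at most $4N+1$.

For fields, take $\eta=1$ and covariance $Ne^{-|A(x-y)|}$, where $A=\operatorname{diag}(N^{-7},N^7)$ has condition number $N^{14}$. Each entry of $\Sigma$ is within $N^{-5}$ of $N$ for two sources in the same row, and within $N^{-5}$ of $0$ otherwise. These errors have trace norm at most $1/N$, so they change $\ln\det(I+\Sigma)$ by at most $1/N$. Without them, a row containing $m\ge1$ members of $X$ contributes $\ln(1+Nm)=\Theta(\log N)$. ■

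**Theorem 5.2** *Let $f(x)=\min\{x,1\}$. For all integers $\delta\ge1$ and $\Delta\ge3$, there is an instance in which every routing $R$ has a ball $U$ of radius $1$ with*
$$C_R(f_U)\ge\tfrac{\Delta-2}{2}\,C^*(f_{U^\delta}).$$

**Proof:** Put $h=\Delta^{\delta+2}$. Take a $\Delta$-regular graph of girth greater than $2h+3$ [7], with unit costs. Make every vertex a source, and join each to a new sink by an edge of cost $h$.

At most $k$ edges are the first edge of a path of $R$, so some source $z$ is incident to at most two of them. Let $U$ consist of $z$ and its neighbors other than the sink. At least $\Delta-2$ of these neighbors have paths that do not start toward $z$. By the girth condition, each such path moves away from $z$ within its own branch until it has taken $h$ steps or used an edge to the sink. These initial segments are edge-disjoint, so $C_R(f_U)\ge(\Delta-2)h$. On the other hand, $U^\delta$ is connected and has at most $h$ vertices, so $C^*(f_{U^\delta})\le2h$. ■

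## 6 Open Problems

We have shown that for several models of spatial correlation, a near-optimal tree can be chosen from the positions of the sources alone. Some questions remain.

1. What is the right dependence on $\sigma$ and $\tau$? In general graphs, theorem 5.2 rules out a constant guarantee for balls but does not determine its growth with $k$.
2. Our tree lives in the metric completion. In planar graphs, does a subtree of $G$ itself achieve a constant guarantee for balls?
3. The squared exponential covariance is not $\lambda$-regular for any $\lambda$. Does theorem 4.4 extend to it?

## References

[1] A. Agrawal, P. Klein, and R. Ravi. When trees collide: An approximation algorithm for the generalized Steiner problem on networks. *SIAM Journal on Computing*, 1995.

[2] M. Birman and M. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik*, 1967.

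[3] N. Buchbinder, M. Feldman, J. Naor, and O. Talmon. $O(\text{depth})$-competitive algorithm for online multi-level aggregation. *SODA*, 2017.

[4] C. Busch, R. LaFortune, and S. Tirthapura. Sparse covers for planar graphs and graphs that exclude a fixed minor. *Algorithmica*, 2014.

[5] J. Conroy and A. Filtser. How to protect yourself from threatening skeletons: Optimal padded decompositions for minor-free graphs. arXiv:2504.00278.

[6] M. Enachescu, A. Goel, R. Govindan, and R. Motwani. Scale-free aggregation in sensor networks. *Theoretical Computer Science*, 344(1):15–29, 2005.

[7] P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle*, 1963.

[8] A. Filtser. Scattering and sparse partitions, and their applications. arXiv:2001.04447.

[9] A. Goel and D. Estrin. Simultaneous optimization for concave costs: Single sink aggregation or single source buy-at-bulk. *SODA*, 2003.

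[10] A. Goel and I. Post. One tree suffices: A simultaneous $O(1)$-approximation for single-sink buy-at-bulk. *Theory of Computing*, 8:351–368, 2012.

[11] A. Gupta, M. Hajiaghayi, and H. Räcke. Oblivious network design. *SODA*, 2006.

[12] A. Hayrapetyan, C. Swamy, and É. Tardos. Network design for information networks. *SODA*, 2005.

[13] L. Jia, G. Lin, G. Noubir, R. Rajaraman, and R. Sundaram. Universal approximations for TSP, Steiner tree, and set cover. *STOC*, 2005.

[14] P. Jones. Rectifiable sets and the traveling salesman problem. *Inventiones Mathematicae*, 1990.

[15] R. Mettu and C. G. Plaxton. The online median problem. *SIAM Journal on Computing*, 2003.

[16] S. Pattem, B. Krishnamachari, and R. Govindan. The impact of spatial correlation on routing with compression in wireless sensor networks. *IPSN*, 2004.

[17] C. Rasmussen and C. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

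[18] S. Srinivasagopalan, C. Busch, and S. S. Iyengar. An oblivious spanning tree for buy-at-bulk network design problems, arXiv:1004.0351; and Oblivious buy-at-bulk in planar graphs, arXiv:1010.0401.

## A The information in a Gaussian field

We prove lemma 4.3. The tools are standard: a decomposition of the field into scales, and the variational formula of kernel regression. Estimating spectra by counting mass in cubes goes back to [2].

Constants in $\lesssim$ and $\asymp$ depend only on $D$ and $\lambda$. Rescale $s$ so that $\eta=1$. For a finite set $X$, define
$$m(r,M)=r^{-D}\int\min\{|X\cap B(z,r)|,M\}\,dz.$$
We will find a measure $\Gamma$ on $(0,\infty)$, independent of $X$, such that
$$g(X)\asymp\int m\big(r,1/\Gamma(r)\big)\,d\Gamma(r),\qquad\text{where }\Gamma(r):=\Gamma((0,r]).\tag{5}$$
The right side is a stationary mixture with balls as footprints.

**Decomposition into scales.** Let $n$ be the least integer with $n>D$ and $2^n\ge2\lambda$. Let $H$ be the right-continuous version of $r\mapsto s(1/r)$. It is non-decreasing, with $H(0+)=0$ and $H(2r)\le\lambda H(r)$. Summing over dyadic intervals gives
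$$\int_{r>u}r^{-n}\,dH(r)\le2\lambda\,u^{-n}H(u).\tag{6}$$
Define
$$d\Gamma(u)=u^{n-D-1}\Big(\int_{r>u}r^{-n}\,dH(r)\Big)\,du.$$

Fix a smooth radial function $\varphi$ with values in $[0,1]$ that equals $1$ on $B(0,1)$ and vanishes outside $B(0,2)$. With $\hat\varphi(\xi)=\int\varphi(x)e^{-i\langle\xi,x\rangle}dx$, put
$$\psi_1=(2\pi)^{-D}|\hat\varphi|^2,\qquad\psi_2=(1+|\xi|^2)^{-n}.$$
Both are bounded below near $0$ and are $O((1+|\xi|)^{-2n})$. So for either choice of $\psi$, we have $\int_0^Ru^{n-1}\psi(u\xi)\,du\asymp\min\{R,1/|\xi|\}^n$. By Fubini's theorem, for $0<R\le\infty$,
$$\int_0^Ru^D\psi(u\xi)\,d\Gamma(u)\asymp\int r^{-n}\min\{r,R,1/|\xi|\}^n\,dH(r).\tag{7}$$
When $R=\infty$, (6) shows that the right side is $\asymp s(|\xi|)$ for almost every $\xi$. Integrating over $\xi$ shows that $\Gamma$ is finite. The function $\Gamma(r)$ is continuous and positive.

For an even integrable $p\ge0$, let $\Sigma[p]$ be the matrix $\big(\int e^{i\langle\xi,x-y\rangle}p(\xi)\,d\xi\big)_{x,y\in X}$. It is monotone in $p$ in the positive semidefinite order. Set
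$$\Phi_u=\Sigma[u^D\psi_1(u\,\cdot)],\qquad\Lambda_u=\Sigma[u^D\psi_2(u\,\cdot)],\qquad\Sigma_r=\int_0^r\Phi_u\,d\Gamma(u).$$
Let $\varphi_{z,r}$ be the vector $(\varphi((x-z)/r))_{x\in X}$. By Plancherel's theorem, $\Phi_r=r^{-D}\int\varphi_{z,r}\varphi_{z,r}^\top\,dz$.

Scaling a positive semidefinite matrix $\Sigma$ by $c\ge1$ multiplies $\log\det(I+\Sigma)$ by at most $c$. So (7) gives $g(X)\asymp\log\det(I+\Sigma_\infty)$. Differentiating $\log\det(I+\Sigma_r)$ in $r$, we obtain
$$g(X)\asymp\int q(r)\,d\Gamma(r),\qquad q(r)=r^{-D}\int\varphi_{z,r}^\top(I+\Sigma_r)^{-1}\varphi_{z,r}\,dz.$$
We estimate $q(r)$ with the formula
$$v^\top(I+\Sigma)^{-1}v=\max_y\big(2v^\top y-|y|^2-y^\top\Sigma y\big).\tag{8}$$

**Lower bound.** Let $j=|X\cap B(z,r)|$. The entries of $\Sigma_r$ are $O(\Gamma(r))$. In (8), take $y$ to be the best multiple of the indicator of these $j$ points. This gives
$$\varphi_{z,r}^\top(I+\Sigma_r)^{-1}\varphi_{z,r}\gtrsim\frac{j}{1+j\Gamma(r)}\asymp\min\{j,1/\Gamma(r)\}.$$
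Hence $q(r)\gtrsim m(r,1/\Gamma(r))$.

**Upper bound.** Let $J(r)=\{u\le r:\Gamma(u)\ge\Gamma(r)/2\}$, a set of $\Gamma$-measure $\Gamma(r)/2$. Let $\mathbf E_u$ denote the average over $J(r)$ under $\Gamma$. Applying (7) to both $\psi_1$ and $\psi_2$ gives $\Sigma_r\succeq c\,\Gamma(r)\,\mathbf E_u\Lambda_u$ for a constant $c>0$. The expression (8) is convex and non-increasing in $\Sigma$, so
$$\varphi_{z,r}^\top(I+\Sigma_r)^{-1}\varphi_{z,r}\le\mathbf E_u\big[\varphi_{z,r}^\top(I+c\,\Gamma(r)\Lambda_u)^{-1}\varphi_{z,r}\big].\tag{9}$$
For $p>0$ and any real, smooth, compactly supported $h$, Fourier inversion and the Cauchy–Schwarz inequality in (8) give
$$v^\top(I+\Sigma[p])^{-1}v\le\sum_{x\in X}(v_x-h(x))^2+(2\pi)^{-2D}\int\frac{|\hat h|^2}{p}\,d\xi.\tag{10}$$

Fix $u\in J(r)$ and tile $\mathbb R^D$ by cubes of diameter $u$. Call a cube *crowded* if it contains more than $1/\Gamma(r)$ points of $X$. By mollifying an indicator, choose a smooth $\chi$ with values in $[0,1]$ that equals $1$ on the crowded cubes, vanishes at distance $u$ or more from them, and has derivatives of each order $j\le n$ bounded by $O(u^{-j})$.

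Apply (10) with $v=\varphi_{z,r}$, $\;h(x)=\chi(x)\varphi((x-z)/r)$, and $p=c\,\Gamma(r)u^D\psi_2(u\,\cdot)$. The first term is at most the number of points of $X$ in uncrowded cubes meeting $B(z,2r)$. Since $u\le r$, the second term is
$$\lesssim\frac{u^{-D}}{\Gamma(r)}\sum_{|\alpha|\le n}u^{2|\alpha|}\|\partial^\alpha h\|_2^2\lesssim\frac{\#\{\text{crowded cubes meeting }B(z,3r)\}}{\Gamma(r)}.$$
Together they are $\lesssim\sum\min\{|X\cap Q|,1/\Gamma(r)\}$, summed over the cubes $Q$ that meet $B(z,3r)$.

Each cube occurs for a set of centers $z$ of volume $O(r^D)$. Also, $B(z',u)\supseteq Q$ for every $z'\in Q$, so the sum over all cubes is $\lesssim m(u,1/\Gamma(r))\le m(u,1/\Gamma(u))$. Integrating (9) over $z$ therefore gives
$$q(r)\lesssim\frac{1}{\Gamma(r)}\int_{J(r)}m\big(u,1/\Gamma(u)\big)\,d\Gamma(u).$$
Finally, integrate against $d\Gamma(r)$ and exchange the order of integration. If $u\in J(r)$, then $\Gamma(u)\le\Gamma(r)\le2\Gamma(u)$, and the integral of $d\Gamma(r)/\Gamma(r)$ over this range is at most $1$. This proves (5). ■
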